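\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{A Short Proof That Unambiguous Clusters\\ Can Be Recovered}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dataset whose density varies from place to place can have several plausible partitions into $K$ clusters. Mazooji and Shomorony proved that at most one of them is both weakly separable and local maximum separable, and that this one can be found in $O(n^3\log n)$ time for $n$ points. We give a short, self-contained proof of their theorem. Each point receives a score that does not depend on the clustering, and a single lemma shows that the $K$ highest scores mark one point from each cluster. Every other point copies the label of a point that is at least as dense. The resulting algorithm is the known density peaks rule, applied with a bottleneck path distance. A direct implementation takes $O(n^3)$ time, and a small refinement takes $O(n^2)$.
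\end{abstract}

\section{Introduction}

A gap inside a sparse cluster can be wider than the gap between two dense clusters. The size of a gap therefore does not tell us whether to cut there, even if we know the number of clusters $K$. Mazooji and Shomorony \cite{ms} addressed this by measuring gaps relative to local density. They call a clustering unambiguous if it meets two conditions, weak separability and local maximum separability. Their main theorem says that an unambiguous $K$-clustering is unique and can be computed efficiently.

Their proof analyzes an algorithm called Minimal Seed Expansion (MSE), and takes five lemmas \cite[Lemmas 3--7]{ms}. For a given threshold, a greedy procedure extracts disjoint sets called seeds. They show that some threshold gives $K$ seeds, and that the least such threshold gives one seed inside each cluster. To find that threshold, they prove by induction that the number of seeds is monotone and run a binary search over cubically many candidates. A second greedy procedure, with its own proofs of correctness and running time, then grows the seeds into clusters.

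We replace this argument with a ranking of individual points. List the points from densest to sparsest, link each one to its nearest predecessor in a bottleneck path distance, and score it by the length of the link times its density. The proof consists of three observations:
\begin{itemize}
\item only the first point of a cluster can link out of that cluster;
\item the first point of a cluster scores at least the right-hand side of the inequality defining local maximum separability;
\item every other point scores at most the left-hand side.
\end{itemize}
No seeds, threshold search, monotonicity argument or greedy expansion are needed. The hypotheses are those of \cite{ms}, ties in density are allowed, and no result of \cite{ms} is used.

Section II reviews earlier work, and Sections III and IV give the definitions and the theorem. The whole proof is in Section V, and Section VI works through an example. The appendix has two additions that the proof does not rely on: a quadratic-time implementation, and a short derivation of the guarantee for MSE itself.

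\section{Related Work}

The notion of connectivity used here comes from DBSCAN \cite{dbscan}. The associated distance is the bottleneck path version of the mutual reachability distance of HDBSCAN \cite{hdbscan}. Beer et al.\ \cite{beer} study it as the density-connectivity distance.

Our algorithm follows a known template. Linking each point to its nearest denser point is the idea of quick shift \cite{quickshift} and of the density peaks method of Rodriguez and Laio \cite{dp}. The latter also ranks points by density times link length. Zhu et al.\ \cite{zhu} combine density peaks with density connectivity. With our choice of distance, the logarithm of the score is the prominence of a peak of the log-density, as in persistence-based clustering \cite{tomato}.

The closest earlier analysis is that of Maggioni and Murphy \cite{lund}, who prove recovery guarantees for density peaks with diffusion distances. We use the same outline: the cluster modes get the top scores, and labels then spread correctly in order of density. Their conditions compare the largest within-cluster distance with the smallest between-cluster distance over the whole dataset. The conditions of \cite{ms} allow the first of these to exceed the second.

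Our contribution is to notice that, with the density and distance of \cite{ms}, local maximum separability directly gives a gap in the density peaks scores. The only previous proof of the theorem that we know is the original one.

\section{Preliminaries}

We work in the model of \cite{ms}. Let $X$ be a set of $n$ points with a symmetric distance $d$, and fix an integer $N_p\le n$. The \emph{sparsity} $s(x)$, written $\epsilon_{N_p}(x)$ in \cite{ms}, is the radius of the smallest closed ball around $x$ that holds at least $N_p$ points of $X$, counting $x$. The \emph{density} of $x$ is $1/s(x)$. The definitions in \cite{ms} divide by sparsities, so we take these to be positive. Evaluating a distance, comparing two numbers and performing an arithmetic operation each cost unit time.

An \emph{$\epsilon$-chain} is a sequence of one or more points of $X$ in which every point has sparsity at most $\epsilon$ and consecutive points are within distance $\epsilon$. The \emph{$\epsilon$-distance} $\epsilon(x,y)$ is the least $\epsilon$ for which an $\epsilon$-chain runs from $x$ to $y$. In particular, $\epsilon(x,x)=s(x)$. A set $c$ is \emph{$\epsilon$-connected} if $\epsilon(x,y)\le\epsilon$ for all $x,y\in c$. The \emph{relative separability} of $x$ to $y$ is
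\[
A(x,y)=\epsilon(x,y)/s(x).
\]

A \emph{$K$-clustering} $C$ is a partition of $X$ into $K$ nonempty clusters. We write $c(x)$ for the cluster containing $x$, and $X_c^*$ for the set of points of least sparsity in the cluster $c$. A minimum over the empty set is $\infty$.

\section{Results}

We recall the two conditions of \cite{ms} and then state the theorem.

\subsection{Weak Separability}

\begin{definition}
A clustering $C$ is \emph{weakly separable} if every $c\in C$ is $\epsilon$-connected for some $\epsilon<\min\{\epsilon(x,u): x\in c,\ u\notin c\}$.
\end{definition}

We use this only through the immediate consequence that
\begin{equation}\label{eq:weak}
\epsilon(x,y)<\epsilon(x,u)\quad\text{if } y\in c(x)\text{ and } u\notin c(x).
\end{equation}

\subsection{Local Maximum Separability}

A point $x$ is a \emph{local maximum} if no $y\in X$ has both $d(x,y)\le s(x)$ and $s(y)<s(x)$.

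\begin{definition}
For a clustering $C$, let
\begin{align*}
A^\ell(C)=\max\{A(x,y):\ & x\text{ is a local maximum},\\
& y\in c(x),\ s(y)\le s(x)\},\\
B(C)=\min\{A(z,u):\ & c\in C,\ z\in X_c^*,\ u\notin c\}.
\end{align*}
Then $C$ is \emph{local maximum separable} (LM-separable) if $A^\ell(C)<B(C)$.
\end{definition}

This is \cite[Definition 2]{ms}, with $B(C)$ as a name for the right-hand side.\footnote{That definition also declares $C$ to be LM-separable when each cluster has a single local maximum. For weakly separable $C$, this adds no cases. Taking $y=x$ in \eqref{eq:weak} gives $B(C)>1$. Each $z\in X_c^*$ is then a local maximum, since a denser point $u$ within distance $s(z)$ would lie outside $c$ and have $A(z,u)=1$. So a cluster's only local maximum is also its only densest point, and $A^\ell(C)=1<B(C)$.} Note that $A^\ell(C)\ge1$, because a densest point $x$ of $X$ is a local maximum and $A(x,x)=1$.

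\begin{theorem}\label{thm:main}
Let $C$ be a $K$-clustering of $X$ that is weakly separable and LM-separable for $N_p$. Then no other $K$-clustering has both properties for $N_p$, and $C$ can be computed from $X$, $N_p$ and $K$ in $O(n^3)$ time.
\end{theorem}

This is \cite[Theorem 1]{ms}, with $O(n^3)$ in place of $O(n^3\log n)$. As in \cite[Section V]{ms}, the number $K$ is given and uniqueness is among $K$-clusterings. Fixing $K$ is necessary. For $N_p=2$, the clusterings $[\{0,1\},\{3,4\},\{10,11\}]$ and $[\{0,1,3,4\},\{10,11\}]$ are both weakly separable, and their values of $(A^\ell,B)$ are $(1,2)$ and $(2,6)$.

\section{Algorithm and Proof of Theorem \ref{thm:main}}

Algorithm \ref{alg:main} gives each point $x$ a \emph{score} $a(x)$, and gives each point but the first a \emph{parent} $p(x)$. Ties may be broken by any fixed rule.

\begin{algorithm}
\caption{Density peaks with the $\epsilon$-distance}
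\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $X$, $N_p$, $K$
\ENSURE a $K$-clustering of $X$
\STATE List the points in order of nondecreasing sparsity. Give the first point the score $\infty$.
\STATE For every other point $x$, let $p(x)$ be an earlier point $y$ that minimizes $\epsilon(x,y)$, and let $a(x)=A(x,p(x))$.
\STATE Go through the list in order. If $x$ is one of the $K$ points of highest score, start a new cluster with $x$. Otherwise, put $x$ in the cluster of $p(x)$.
\end{algorithmic}
\end{algorithm}

By the choice of the parent,
\begin{equation}\label{eq:score}
a(x)\le A(x,y)\quad\text{for every $y$ earlier than $x$.}
\end{equation}
Given a clustering $C$, call the earliest point of each cluster its \emph{leader}.

\begin{lemma}\label{lem:gap}
Let $C$ be weakly separable. If $x$ is a leader, then $a(x)\ge B(C)$. If $x$ is not a leader, then $p(x)\in c(x)$ and $a(x)\le A^\ell(C)$.
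\end{lemma}

\begin{IEEEproof}
Let $x$ be the leader of $c$. If $x$ is first in the list, then $a(x)=\infty$. Otherwise $x\in X_c^*$ and $p(x)\notin c$, so $a(x)=A(x,p(x))\ge B(C)$.

Now suppose that $x$ is not a leader. Some earlier point lies in $c(x)$, and by \eqref{eq:weak} it is closer to $x$ in $\epsilon$-distance than any point outside $c(x)$. Hence $p(x)\in c(x)$. If $x$ is a local maximum, then $a(x)=A(x,p(x))\le A^\ell(C)$, because $s(p(x))\le s(x)$. If it is not, there is a point $y$ with $d(x,y)\le s(x)$ and $s(y)<s(x)$. This $y$ is earlier than $x$, and the pair $x,y$ is an $s(x)$-chain. By \eqref{eq:score}, $a(x)\le A(x,y)\le1\le A^\ell(C)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Since $A^\ell(C)<B(C)$, Lemma \ref{lem:gap} shows that the $K$ points of highest score are exactly the $K$ leaders. It also shows that following parents from any point $x$ moves backward through the list within $c(x)$ until the leader of $c(x)$ is reached. So Algorithm \ref{alg:main} puts each point with its leader and returns $C$. The algorithm sees only $X$, $N_p$ and $K$, so any $K$-clustering with both properties equals this same output. This proves uniqueness.

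For the running time, sorting gives the sparsities and the list $x_1,\dots,x_n$ in $O(n^2\log n)$ time. The $\epsilon$-distances come from the Floyd--Warshall recurrence \cite{floyd}. Let $W_k(x,y)$ be the least $\epsilon$ for which some $\epsilon$-chain from $x$ to $y$ has all its intermediate points in $\{x_1,\dots,x_k\}$. A chain never needs to pass through $x_k$ twice, so
\begin{align*}
W_0(x,y)&=\max\{d(x,y),s(x),s(y)\},\\
W_k(x,y)&=\min\bigl\{W_{k-1}(x,y),\\
&\qquad\ \ \max\{W_{k-1}(x,x_k),W_{k-1}(x_k,y)\}\bigr\}.
\end{align*}
This gives every $\epsilon(x,y)=W_n(x,y)$ in $O(n^3)$ total time. Steps 2 and 3 then take $O(n^2)$ time.
\end{IEEEproof}

\section{Example}

Consider the following clustering from \cite{ms}, with $N_p=2$:
\begin{align*}
C=[&\{1,3,5,7.02,9.02,11.02\},\ \{17,18,19,20\},\\
&\{22.01,23.01,24.01,25.01\}].
\end{align*}
The sparsity is $2$ in the first cluster and $1$ elsewhere. If ties are broken from left to right, every point scores $1$ except the following four.
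\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$x$ & $17$ & $1$ & $22.01$ & $7.02$\\
\hline
$\epsilon(x,p(x))$ & -- & $5.98$ & $2.01$ & $2.02$\\
\hline
$a(x)$ & $\infty$ & $2.99$ & $2.01$ & $1.01$\\
\hline
\end{tabular}
\end{center}
For $K=3$, the algorithm starts clusters at $17$, $22.01$ and $1$, and returns $C$. The link from $7.02$ is longer than the link from $22.01$, but it scores less because $7.02$ has half the density.

\section{Conclusion}

The recovery theorem of \cite{ms} follows from one ranking of the points. Weak separability keeps the parent of every non-leader in the right cluster, and LM-separability puts the leaders at the top of the ranking. The scores do not depend on $K$, so one computation serves every number of clusters. Our result concerns exact recovery only. We have not tested Algorithm \ref{alg:main} on overlapping clusters, for which \cite{ms} uses a modified form of MSE.

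\section{Appendix}

\subsection{Quadratic Running Time}

The parents can be found without computing all $\epsilon$-distances. They form a variant of Sibson's pointer representation of a single-linkage hierarchy, for which quadratic time is classical \cite{slink}. We give a direct argument that contracts lightest edges, as in Bor\r{u}vka's spanning tree algorithm.

\begin{theorem}
Algorithm \ref{alg:main} has an $O(n^2)$-time implementation.
\end{theorem}

\begin{IEEEproof}
The $k$th smallest of $n$ numbers can be found in $O(n)$ time \cite{select}, so the sparsities take $O(n^2)$ time. Steps 1 and 3 then take $O(n\log n)$ time.

For Step 2, give the complete graph on $X$ the edge weights $w(x,y)=\max\{d(x,y),s(x),s(y)\}$, and define the cost of a walk as its largest edge weight. We delete points from the end of the list and keep the following invariant, which holds at the start by definition. For distinct remaining points $x$ and $y$, the least cost of a walk from $x$ to $y$ equals the original $\epsilon(x,y)$.

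While at least two points remain, let $x$ be the last one and let $xq$ be a lightest edge at $x$. Every walk from $x$ to another point costs at least $w(x,q)$, and the edge $xq$ attains this cost. So we may take $p(x)=q$ and $a(x)=w(x,q)/s(x)$. Now set
\[
w(q,y)\gets\min\{w(q,y),w(x,y)\}
\]
for each remaining $y\notin\{x,q\}$, and delete $x$.

Replacing $x$ by $q$, and dropping steps from $q$ to itself, turns an old walk between surviving points into a new walk of no greater cost. Conversely, an edge $qy$ whose weight was lowered can be replaced by the old walk $q,x,y$, which has the same cost because $w(x,q)\le w(x,y)$. The invariant is therefore preserved. Each of the $n-1$ deletions takes $O(n)$ time.
\end{IEEEproof}

\subsection{Minimal Seed Expansion}

Lemma \ref{lem:gap} also gives the correctness of MSE with the settings $M=1$ and $D=\infty$ used for the proof in \cite{ms}. For a threshold $t\ge1$, let $S_t(x)=\{y\in X: A(x,y)\le t\}$, a set that contains $x$. MSE goes through the list and accepts $S_t(x)$ as a seed if it is disjoint from all seeds accepted so far. (This scan has the same form as the cluster-core search in Quickshift++ \cite{qspp}, which uses a different graph.) MSE takes the least $t\ge 1$ that gives exactly $K$ seeds. It then repeatedly finds an unassigned point and a seed at least $\epsilon$-distance from each other, and adds the point to the seed.

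\begin{lemma}\label{lem:seed}
The set $S_t(x)$ is accepted if and only if $a(x)>t$.
\end{lemma}

\begin{IEEEproof}
If $y$ is earlier than $x$ and $S_t(y)$ meets $S_t(x)$, then $S_t(y)\subseteq S_t(x)$. This follows by concatenating chains, since $t\,s(y)\le t\,s(x)$. A rejected set $S_t(x)$ therefore contains an earlier point, and $a(x)\le t$ by \eqref{eq:score}. Conversely, if $a(x)\le t$, then $p(x)\in S_t(x)$, so $S_t(p(x))\subseteq S_t(x)$. The set $S_t(p(x))$ either was accepted or met an earlier seed. In both cases $S_t(x)$ is rejected.
\end{IEEEproof}

\begin{cor}
Under the hypotheses of Theorem \ref{thm:main}, MSE returns $C$.
\end{cor}

\begin{IEEEproof}
By Lemmas \ref{lem:gap} and \ref{lem:seed}, the threshold $A^\ell(C)$ gives exactly $K$ seeds, so MSE uses some $t\le A^\ell(C)<B(C)$. By the same lemmas, its $K$ seeds are the sets $S_t(z)$ for the leaders $z$. Since $t<B(C)$, we have $S_t(z)\subseteq c(z)$. As long as each seed lies inside its own cluster, \eqref{eq:weak} shows that an unassigned point $x$ is strictly closer to the seed in $c(x)$ than to any other seed. Hence every point is added to the correct seed.
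\end{IEEEproof}

\end{document}
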